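# Online Learning with an Unknown $\ell_p$ Fairness Metric Is Tractable Only for Even $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Gillen, Jung, Kearns and Roth showed that a linear contextual bandit algorithm can efficiently learn to respect an unknown Mahalanobis fairness metric $\|A(x-y)\|_2$, with $\tilde O(\sqrt T)$ regret and $O(\log T)$ unfair rounds. We determine how far this extends to the metrics $\|A(x-y)\|_p$. With unlimited computation, it extends to every $p\in[1,\infty]$. In polynomial time, assuming that learning with errors (LWE) is hard, it extends *if and only if $p$ is an even integer*.

The hard metrics have rank two and are nearly Mahalanobis, so they also address those authors' question about approximately Mahalanobis metrics. If the relative error of the approximation is $\Delta$, an efficient and rarely unfair learner need give up only a $\Delta$ fraction of the best fair reward. On our instances it must give up this much, with the same leading constant. For $p=\infty$, under subexponential LWE, such a learner cannot guarantee any constant fraction of the best fair reward.

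## 1 Introduction

Individual fairness [DHP+12] requires that people who are close under a task-specific metric be served with similar probabilities. Its main practical difficulty is that the metric is rarely available. Gillen, Jung, Kearns and Roth [GJKR18] proposed learning it online, from a regulator who points out unfairly treated pairs and reports no numbers. They gave an efficient algorithm that competes with the best fair policy and is significantly unfair only logarithmically often.

Their theorem assumes that the metric is Mahalanobis. We can read this as saying that the regulator scores people on several linear criteria, the rows of a matrix $A$, and combines the differences in scores by a root of a sum of squares. The last step is hard to justify on grounds of fairness. A regulator might as well add up the absolute differences, or look only at the largest. These choices give the metrics $\|A(x-y)\|_1$ and $\|A(x-y)\|_\infty$, which have the same $d^2$ parameters. The conclusion of [GJKR18] asks about relaxing the assumption, and in particular about metrics that are only approximately Mahalanobis.

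We show that the way the criteria are combined has no effect on the bounds of an unrestricted learner, but that it decides whether an efficient learner exists.

### 1.1 Our Results and Techniques

There are $T$ rounds, each with $k$ individuals described by vectors in $\mathbb R^d$. All bounds are in expectation.

**Theorem** (Informal). *Fix $p\in[1,\infty]$, and let the unknown metric be $\|A(x-y)\|_p$ for a bounded $d\times d$ matrix $A$.*

1. *(Unlimited computation.) Some learner has regret $\tilde O(d^2+d\sqrt T)$ and violates fairness by more than $\epsilon$ in $O(d^2\log(dkT/\epsilon))$ rounds. (Theorem 1.)*
2. *(Even $p$.) A polynomial-time learner achieves this with $d^p$ in place of $d^2$. (Theorem 1.)*
3. *(Every other $p$.) Assume LWE, and let $\Delta\approx d^{-\tau}$ for any small constant $\tau>0$. At every polynomial horizon $T$, every polynomial-time learner either has regret at least $\Delta T/10$, or violates fairness by more than $\Delta/4$ in at least $T/20$ rounds. (Theorem 3.)*

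The third part is our main result. It holds with two individuals per round, i.i.d. contexts and a known noiseless objective, even if the regulator announces the exact distance after each round. The hard matrices have rank two. This is the least possible rank, since a matrix of rank one defines a Mahalanobis metric.

The hard metrics are within relative error $(1+o(1))\Delta$ of a Mahalanobis metric. This lets us identify the cost of such an error.

**Theorem** (Informal). *For any distance within relative error $\Delta$ of a Mahalanobis metric, an efficient learner with $o(T)$ unfair rounds earns a $1-\Delta$ fraction of the best fair reward, up to $o(T)$. (Theorem 2.) The loss $\Delta$ cannot be reduced by any constant factor on the instances above. For $p=\infty$, under subexponential LWE, the same is true for every constant $\Delta\in(0,1)$. (Theorem 4.)*

For the lower bound, we give the learner contexts that encode ciphertexts. A secret linear map sends each one to a point very near the unit circle, whose angle determines the plaintext. We then build a nearly round norm on the plane that takes *exactly* the values $1-\Delta$ and $1$ on encryptions of $0$ and $1$. Exactness matters, because any other variation in the distance could leak the key over a long horizon. The norm must also be an $\ell_p$ norm of linear forms. Finding one amounts to dividing by the Fourier coefficients of $|\cos x|^p$, and these are all nonzero precisely when $p$ is not even.

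### 1.2 Additional Related Work

Bechavod, Jung and Wu [BJW20] removed the parametric assumption on the metric. Bechavod [Bec24] improved their bounds for oracle-efficient algorithms to $O(\sqrt T)$ regret and $O(T^{3/4})$ violations. These papers compete with fair mixtures from a given hypothesis class, allow a fairness slack, and either enumerate the class or call an optimization oracle. They do not decide whether the guarantee of [GJKR18], against the best fair distribution in every round, is attainable in polynomial time beyond Mahalanobis metrics. We know of no earlier lower bound on this question.

Proving hardness by making a concept compute a decryption function goes back to Kearns and Valiant [KV94]. The closest work to ours is by Klivans and Sherstov [KS09], who express lattice decryption as an intersection of halfspaces over polynomial features; see also Tiegel [Tie24]. The case $p=\infty$ of Theorem 3 closely follows their idea. Lattice hardness is also known for periodic neurons [SZB21] and one-hidden-layer networks [LZZ24]. Those functions can oscillate freely, whereas ours must be norms whose $p$-th powers are positive combinations of $p$-th powers of linear forms.

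The exceptional role of even $p$ is classical in the Fourier analysis of subspaces of $L_p$ [Kol05], and it produces a dichotomy for the size of subspace sketches [LWW20]. Our Lemma 6 is an exact interpolation version of this phenomenon with polynomial bounds. Section 5 uses the encoding of an inner product by a product of polynomials, which is familiar from communication protocols and hardness of approximation [AW09, ARW17].

Our upper bounds mainly serve to locate the lower bounds, and they combine known ideas. These are linearization and the use of tight constraints [GJKR18], randomly perturbed median guesses [LPS21], and infrequent probing as in apple tasting [HLL00].

## 2 Model and Preliminaries

We use the model of [GJKR18]. The exponent $p$ is fixed, and constants in $O(\cdot)$ may depend on it. An unmarked norm is Euclidean.

### 2.1 Linear Contextual Bandits

There is an unknown $\theta\in\mathbb R^d$ with $\|\theta\|\le1$. In round $t$, an adversary presents contexts $x^t_1,\dots,x^t_k$ in the unit ball. The learner chooses $\pi^t\in[0,1]^k$ with $\sum_i\pi^t_i\le1$, possibly using private coins. It then takes action $i$ with probability $\pi^t_i$, and observes a $1$-subgaussian reward with mean $\bar r^t_i=\langle\theta,x^t_i\rangle$. With the remaining probability it takes no action.

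### 2.2 Fairness Constraints and Feedback

There is an unknown distance function $D$. After round $t$, an oracle lists the pairs $(i,j)$ with $|\pi^t_i-\pi^t_j|>D(x^t_i,x^t_j)$. We write $\mathbf{Unfair}_\epsilon$ for the number of rounds in which some pair has
$$|\pi^t_i-\pi^t_j|>D(x^t_i,x^t_j)+\epsilon .$$
The fairness loss of [GJKR18] counts pairs rather than rounds. The two agree when $k=2$, as in all of our lower bounds.

### 2.3 Regret to the Best Fair Policy

Let $LP(r,c)$ be the program that maximizes $\langle r,\pi\rangle$ subject to $\pi\ge0$, $\sum_i\pi_i\le1$, and $|\pi_i-\pi_j|\le c_{ij}$ for all $i\ne j$. Let $\mathbf{OPT}_t\ge0$ be its value when $r=\bar r^t$ and $c$ holds the true distances of round $t$. Set
$$\mathbf{OPT}=\sum_t\mathbf{OPT}_t,\qquad \mathbf{Regret}=\mathbf{OPT}-\sum_t\langle\bar r^t,\pi^t\rangle .$$

A learner is *efficient* if it runs in time polynomial in $d,k,T,1/\epsilon$ and the bit length of its input. As in [GJKR18], we do not track rounding in the upper bounds.

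### 2.4 $\ell_p$ Distances

**Definition 1.** The class $\mathcal N_p$ consists of the functions $N(z)=\|Az\|_p$ with $A\in[-2,2]^{d\times d}$. Each defines a distance $D(x,y)=N(x-y)$, whose *rank* is that of $A$.

The Mahalanobis class is $\mathcal N_2$. Allowing larger entries would affect only the logarithms in our upper bounds.

**Definition 2.** For $\Delta\in[0,1)$, a distance function $D$ is *$\Delta$-close* to a class $\mathcal N$ if some $N_0\in\mathcal N$ satisfies
$$(1-\Delta)D(x,y)\le N_0(x-y)\le D(x,y)\quad\text{for all }x,y.$$

### 2.5 Learning with Errors

Let $q=q(n)\ge n$ be a polynomially bounded prime, and let $\chi$ be a distribution on integers of absolute value less than $q/8$. Draw a secret $s$ uniformly from $\mathbb Z_q^n$. An LWE sample is $(a,\langle a,s\rangle+\eta \bmod q)$, where $a\in\mathbb Z_q^n$ is uniform and $\eta\sim\chi$. The task is to distinguish independent LWE samples from independent uniform elements of $\mathbb Z_q^{n+1}$.

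**Assumption 1** (LWE). For some such $q$ and $\chi$, circuits of size $\mathrm{poly}(n)$ have advantage $n^{-\omega(1)}$.

**Assumption 2** (Subexponential LWE). For some such $q$ and $\chi$ and all large $n$, circuits of size $2^{n^{0.51}}$ have advantage at most $2^{-n^{0.51}}$.

The standard choice is $q\approx n^2$ with Gaussian errors of width $\Theta(\sqrt n)$, for which truncation at $q/8$ has exponentially small effect. Regev [Reg09] gave a quantum reduction to this problem from worst-case lattice problems. We need Assumption 2 only in Section 5.

To encrypt a bit $b$, add $b\lfloor q/2\rfloor$ to the last coordinate of a fresh LWE sample. Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$ and put $\tilde s=(-s,1)\in\mathbb Z^{n+1}$. For an integer $j$, let $\mathrm{bit}(j)=1$ if $j\bmod q\in[q/4,3q/4]$, and let $\mathrm{bit}(j)=0$ otherwise. For large $n$, every encryption $w$ of $b$ satisfies $\mathrm{bit}(\langle\tilde s,w\rangle)=b$.

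## 3 Warmup: What Can Be Learned

### 3.1 Outline of the Solution

We keep one distance estimator for all pairs. In each round we compute a distribution $\pi^+$ from slightly inflated guesses, and a distribution $\pi^-$ that obeys slightly deflated ones. Playing $\pi^-$ exposes guesses that are too high, and playing $\pi^+$ exposes relevant guesses that are too low. If neither would expose anything, the round is good for both fairness and reward.

### 3.2 The Distance Estimator

Let $0<\delta\le1/2$. A *$\delta$-estimator* for a class $\mathcal N$ offers a guess $g(z)\ge0$ for every $z$ with $\|z\|\le2$. Its guesses change only when it receives a *correction*. This is a vector $z$ together with one of the statements "$N_0(z)\ge g(z)+\delta$" or "$N_0(z)\le g(z)-\delta$." The estimator has *budget* $M$ if it can receive at most $M$ corrections that are all true of a single $N_0\in\mathcal N$.

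We use the following result of Lobel, Paes Leme and Vladu [LPV17], in the form given in [GJKR18, Lemma 1]. Let $\alpha\in\mathbb R^m$ be unknown with $\|\alpha\|\le B_1$. There is an efficient algorithm that guesses $\langle\alpha,u\rangle$ for any sequence of vectors $u$ with $\|u\|\le B_2$, is told only whether each guess was too large, and errs by more than $\xi$ at most $O(m\log(mB_1B_2/\xi))$ times.

**Lemma 1.** *For every $p$, the members of $\mathcal N_p$ of rank at most $\rho$ have a $\delta$-estimator with budget $O(d\rho\log(d/\delta))$. For even $p$, the class $\mathcal N_p$ has an efficient $\delta$-estimator with budget $O(d^p\log(d/\delta))$.*

*Proof.* Write $A=PV$, where $P$ has $\rho$ orthonormal columns and $V=P^\top A$. Both factors have entries bounded by $2\sqrt d$. Rounding them to a grid of spacing $\delta/\mathrm{poly}(d)$ gives $(d/\delta)^{O(d\rho)}$ candidate functions, one of which is within $\delta/2$ of $N_0$ on $\{\|z\|\le2\}$. Guess a median of the surviving candidates. On an upward correction, delete those with value at most the guess, and treat downward corrections symmetrically. At least half are deleted each time, and the accurate candidate survives.

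For even $p$, we have $N_0(z)^p=\langle\sum_iA_i^{\otimes p},z^{\otimes p}\rangle$, where $A_i$ are the rows of $A$. Run the algorithm of [LPV17] with $m=d^p$, $B_1=d(2\sqrt d)^p$, $B_2=2^p$ and $\xi=\delta^p/2$, advancing its state only on corrections. When it guesses $v$, output $g(z)=\max(v,0)^{1/p}$. Since $(x+\delta)^p\ge x^p+\delta^p$ for $x\ge0$, a correction supplies the right sign and certifies an error of at least $\delta^p$. ∎

### 3.3 The Algorithm

We need confidence intervals for the rewards, and a way to tighten constraints.

**Lemma 2** ([APS11]). *From past observations one can efficiently compute $\hat r^t\in[-1,1]^k$ and $\omega^t\in[0,1]^k$ with the following properties. With probability at least $1-1/T$, we have $\bar r^t\le\hat r^t\le\bar r^t+2\omega^t$ for all $t$. The widths $\omega^t_i$ of the actions actually taken sum to $O(d\sqrt T\log T)$.*

**Lemma 3.** *Let $c,c'$ be symmetric and nonnegative, with $c'_{ij}\ge c_{ij}-2\delta$. Given $\pi$ feasible for the constraints $c$, one can efficiently find $\pi'$ feasible for $c'$ with $\pi_i-2k\delta\le\pi'_i\le\pi_i$ for all $i$.*

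*Proof.* Let $\mathrm{dist}$ be the shortest-path distance for the edge lengths $c'$, and put $\pi'_i=\min_j(\pi_j+\mathrm{dist}(i,j))$. Then $0\le\pi'_i\le\pi_i$ and $|\pi'_i-\pi'_j|\le\mathrm{dist}(i,j)\le c'_{ij}$. Summing the constraints on $\pi$ along a shortest path gives $\pi_i-\pi_j\le\mathrm{dist}(i,j)+2k\delta$, which proves the lower bound. ∎

The algorithm takes parameters $\Delta$ and $\beta\in(0,1/2]$, and a $\delta$-estimator. In each round it does the following.

1. Compute $\hat r^t$, and the guesses $g_{ij}=g_{ji}=g(x^t_i-x^t_j)$ for $i<j$.
2. Let $\pi^+$ solve $LP(\hat r^t,c)$ with $c_{ij}=(g_{ij}+\delta)/(1-\Delta)$. Call a pair *tight* if $|\pi^+_i-\pi^+_j|=c_{ij}$.
3. Apply Lemma 3 to $(1-\Delta)\pi^+$, obtaining $\pi^-$ feasible for the constraints $\max(g_{ij}-\delta,0)$.
4. With probability $\beta$, play $\pi^+$. If some tight pair is not reported, send an upward correction for one such pair.
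5. Otherwise play $\pi^-$. If some pair is reported, send a downward correction for one such pair.

**Lemma 4.** *Suppose that $D$ is $\Delta$-close to a class for which the estimator has budget $M$. Then $\mathbb E\,\mathbf{Unfair}_0\le\beta T+M$, and*
$$\mathbb E\,\mathbf{Regret}\le\Delta\,\mathbb E\,\mathbf{OPT}+2M/\beta+2k^2\delta T+O(d\sqrt T\log T).$$
*If $\Delta=0$, then also $\mathbb E\,\mathbf{Unfair}_{2k\delta}\le2M$.*

*Proof.* We first check that the corrections are true of the function $N_0$ in Definition 2. For the pair in step 4, $N_0\ge(1-\Delta)D\ge(1-\Delta)c_{ij}=g_{ij}+\delta$. For the pair in step 5, $0\le N_0\le D<\max(g_{ij}-\delta,0)$, so $N_0<g_{ij}-\delta$. Hence there are at most $M$ corrections.

Call a round *high* if $\pi^-$ violates a true constraint, and *low* if $\pi^+$ satisfies the true constraint on some tight pair. Both properties are fixed before the coin is tossed. A high round produces a correction with probability at least $1/2$, and a low round does so with probability at least $\beta$. In expectation there are therefore at most $2M$ high rounds and $M/\beta$ low rounds.

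Every unfair play of $\pi^-$ produces a correction, which gives the first claim. If $\Delta=0$ and the round is not high, then $\pi^-$ is fair, and by Lemma 3, $\pi^+$ violates no constraint by more than $2k\delta$. This gives the last claim.

Now consider a round that is not low. Every tight pair has true distance less than $c_{ij}$. Deleting the slack pair constraints from $LP(\hat r^t,c)$ leaves $\pi^+$ optimal, and makes the best fair distribution feasible. So on the event of Lemma 2, $\langle\hat r^t,\pi^+\rangle\ge\mathbf{OPT}_t\ge0$. By Lemma 3, whichever distribution $\pi^t$ is played,
$$\langle\bar r^t,\pi^t\rangle\ge(1-\Delta)\mathbf{OPT}_t-2k^2\delta-2\langle\omega^t,\pi^t\rangle .$$
The last inner product is the expected width of the action taken, so Lemma 2 bounds its expected sum. Each low round costs at most $2$, and failure of the confidence event costs at most $2$ in expectation. ∎

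Taking $\Delta=0$, $\beta=1/2$ and $\delta=\min(\epsilon,1/(kT))/(2k)$ gives our first theorem.

**Theorem 1.** *Let $\epsilon\in(0,1]$. For every $p\in[1,\infty]$, there is a learner for distances in $\mathcal N_p$ of rank at most $\rho$ with*
$$\mathbb E\,\mathbf{Unfair}_\epsilon=O(M),\qquad \mathbb E\,\mathbf{Regret}=O(M+d\sqrt T\log T),$$
*where $M=d\rho\log(dkT/\epsilon)$. For even $p$, an efficient learner has these bounds with $M=d^p\log(dkT/\epsilon)$.*

Taking the efficient estimator for $\mathcal N_2$, with $\beta=1/(2\sqrt T)$ and $\delta=1/(2k^2T)$, gives the second.

**Theorem 2.** *There is an efficient learner that, given $\Delta$, has the following guarantee for every distance function that is $\Delta$-close to $\mathcal N_2$:*
$$\mathbb E\,\mathbf{Unfair}_0=O\big(\sqrt T+d^2\log(dkT)\big),\qquad \mathbb E\,\mathbf{Regret}\le\Delta\,\mathbb E\,\mathbf{OPT}+O\big(d^2\sqrt T\log(dkT)\big).$$

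## 4 The Main Lower Bound

### 4.1 Outline of the Construction

We first show that learning is hard whenever the distance between two contexts can be made equal to $1-\Delta$ or $1$ according to an encrypted bit (Lemma 5). Next we show that, for non-even $p$, any pattern of these two values can be interpolated at points near the vertices of a regular polygon (Lemmas 6 and 7). Finally, we use a Taylor polynomial of constant degree to move ciphertexts to such points (Theorem 3).

### 4.2 From Ciphertexts to Contexts

**Definition 3.** A *$\Delta$-encoding* consists of a map $z:\mathbb Z_q^{n+1}\to\mathbb Q^{d-1}$, computable in time $\mathrm{poly}(d)$ with $\|z(w)\|^2\le3$, and functions $N_s\in\mathcal N_p$ for $s\in\mathbb Z_q^n$, such that
$$N_s\big((1,z(w))\big)=1-\Delta+\Delta\cdot\mathrm{bit}(\langle\tilde s,w\rangle)\quad\text{for all }s,w.$$

Given an encoding and a rational constant $\gamma\in(0,1/2)$, define the instance $\mathcal I_s$ as follows. It has $k=2$, $\theta=(1,0,\dots,0)$ and distance $N_s$. In each round, draw a bit $b$ with $\Pr[b=0]=\gamma$, draw an encryption $w$ of $b$, and present
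$$x_1=-x_2=\tfrac12(1,z(w)).$$
The rewards are exactly $\pm1/2$. The distance between the contexts is $D_b=1-\Delta+\Delta b$, so $\mathbf{OPT}_t=D_b/2$ and $\mathbf{OPT}\le T/2$.

**Lemma 5.** *Suppose that for all large $d$ there is a $\Delta$-encoding, where $\Delta$ is rational with denominator $\mathrm{poly}(d)$. Suppose also that circuits of size $\mathrm{poly}(d)$ have advantage $d^{-\omega(1)}$ against LWE in its dimension $n=n(d)$. Then for every polynomially bounded $T=T(d)$ and every learner running in time $\mathrm{poly}(d)$, some instance $\mathcal I_s$ satisfies*
$$\frac{2\,\mathbb E\,\mathbf{Regret}}{\Delta T}+\frac{\mathbb E\,\mathbf{Unfair}_{\gamma\Delta}}{\gamma T}\ \ge\ 1-2\gamma-o(1)\qquad(d\to\infty).\tag{1}$$

*Proof.* We build a distinguisher from the learner. It receives $T$ samples. In round $t$ it draws the bit $b$ itself, adds $b\lfloor q/2\rfloor$ to the last coordinate of the $t$-th sample to get $w$, and presents the contexts above. It supplies rewards $\pm1/2$ and answers for the oracle using the distance $D_b$. Writing $v=\pi^t_1-\pi^t_2$, it records
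$$Z_t=\frac{D_b-v}{\Delta}+\frac1\gamma\,\mathbb 1\big[\,|v|>D_b+\gamma\Delta\,\big].$$
Let $Z$ be the average of the $Z_t$. On LWE samples, this is an exact simulation of $\mathcal I_s$. In that case $\mathbb EZ$ is the left side of (1), averaged over $s$.

On uniform samples, $b$ is independent of $w$ and the past, and hence of $v$. We condition on $v$ and use $\mathbb ED_b=1-\gamma\Delta$.

- If $v\le1-\Delta+\gamma\Delta$, the first term of $Z_t$ has mean at least $1-2\gamma$.
- Otherwise, the indicator equals $1$ whenever $b=0$, so the second term has mean at least $1$. The first has mean at least $-\gamma$, because $v\le1$.

Thus $\mathbb EZ\ge1-2\gamma$ on uniform samples.

We always have $|Z|\le B:=2/\Delta+1/\gamma=\mathrm{poly}(d)$. Let the distinguisher accept with probability $(1+Z/B)/2$. Its advantage is $d^{-\omega(1)}$, so the two values of $\mathbb EZ$ differ by $o(1)$. Hence (1) holds on average over $s$, and so for some $s$. ∎

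**Remark.** The distinguisher knows $D_b$, so it could reveal the exact distance after each round. The proof also applies unchanged to the multiple-action model of [GJKR18], in which $\pi^t$ ranges over $[0,1]^k$.

### 4.3 Interpolation by $\ell_p$ Norms

Write $e(x)=(\cos x,\sin x)$. For a positive integer $Q$, let $I_Q$ be the set of integers in $(-Q/2,Q/2]$. The next lemma is the only step of the lower bound that needs $p$ not to be even.

**Lemma 6.** *Let $p\in[1,\infty)$ not be an even integer. Let $Q$ be sufficiently large, and put $\Delta=Q^{-\lceil p\rceil-4}$. For each $j\in I_Q$, let $y_j\in\mathbb R^2$ satisfy $\|y_j-e(\pi j/Q)\|\le\Delta^3$, and let $\lambda_j\in\{1-\Delta,1\}$. Then there is a matrix $U$ with $\Delta^{-3}$ rows and two columns such that $\|Uy_j\|_p=\lambda_j$ for all $j$, and*
$$(1-\Delta-O(\Delta^2))\|y\|\le\|Uy\|_p\le(1+O(\Delta^2))\|y\|\quad\text{for all }y\in\mathbb R^2.\tag{2}$$

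*Proof.* We take the rows of $U$ in equally spaced directions and solve a linear system for their weights.

**Fourier coefficients.** Let $F(x)=|\cos x|^p$, with Fourier series $\sum_{m\in\mathbb Z}f_me^{2imx}$. The coefficients are real, $f_{-m}=f_m$, and $f_0>0$. The function $F$ is Lipschitz, and $F'(x)\cos x=-pF(x)\sin x$ almost everywhere. Comparing the coefficients of $e^{i(2m+1)x}$ gives
$$f_{m+1}=\frac{p/2-m}{p/2+m+1}\,f_m\qquad(m\ge0).$$
Since $p/2$ is not an integer, no coefficient vanishes. For large $m$, we have $|f_{m+1}/f_m|=1-(p+1)/m+O(m^{-2})$. Therefore
$$1/|f_m|=O\big((1+|m|)^{p+1}\big).\tag{3}$$

**Interpolation on the circle.** Consider the normalized Fejér kernel
$$\Phi(x)=\Big(\frac{\sin Qx}{Q\sin x}\Big)^2=\frac1Q\sum_{|m|<Q}\Big(1-\frac{|m|}Q\Big)e^{2imx}.$$
It is nonnegative. It equals $1$ at $0$, and vanishes at $\pi j/Q$ when $Q\nmid j$. Its translates by $\pi j/Q$ for $j\in I_Q$ sum to $1$. For $h\in\mathbb R^{I_Q}$, put
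$$H_h(x)=\sum_{j\in I_Q}h_j\,\Phi(x-\pi j/Q).$$
Then $H_h(\pi j/Q)=h_j$, and $\min_jh_j\le H_h\le\max_jh_j$ everywhere. In particular, each Fourier coefficient $\widehat H_h(m)$ has modulus at most $\|h\|_\infty$.

Define the real trigonometric polynomial
$$W_h(u)=\sum_{|m|<Q}\frac{\widehat H_h(m)}{f_m}e^{2imu},\qquad\text{so that}\qquad\frac1\pi\int_0^\pi W_h(u)F(x-u)\,du=H_h(x).$$
It is linear in $h$, and $W_{\mathbf 1}=1/f_0$ for the all-ones vector $\mathbf 1$. By (3),
$$\|W_h\|_\infty=O(Q^{p+2})\|h\|_\infty,\qquad\|W_h'\|_\infty=O(Q^{p+3})\|h\|_\infty.\tag{4}$$

**Discretization.** Let $R=\Delta^{-3}$ and $u_l=\pi l/R$. Set
$$S_h(y)=\frac1R\sum_{l=0}^{R-1}W_h(u_l)\,|\langle e(u_l),y\rangle|^p.$$
At $y=e(x)$, this is a Riemann sum for the integral above. By (4), the integrand has Lipschitz constant $O(Q^{p+3})\|h\|_\infty$, so the error is $O(Q^{p+3}\Delta^3)\|h\|_\infty$. Moving $y$ by at most $\Delta^3$ changes the sum by a further $O(Q^{p+2}\Delta^3)\|h\|_\infty$. Since $Q^{p+3}\Delta\le1/Q$, for large $Q$ we obtain
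$$|S_h(y)-H_h(x)|\le\Delta^2\|h\|_\infty\quad\text{whenever }\|y-e(x)\|\le\Delta^3.\tag{5}$$

**Exact values.** By (5), the linear map $h\mapsto(S_h(y_j))_{j\in I_Q}$ is within $\Delta^2$ of the identity as an operator on $\ell_\infty$. It is therefore invertible, with inverse of norm at most $2$. Choose $h$ so that $S_h(y_j)=\lambda_j^p$ for every $j$. Then $\|h\|_\infty\le2$, and $|h_j-\lambda_j^p|\le2\Delta^2$ by (5).

**Positivity.** The last inequality gives $\|h-\mathbf 1\|_\infty=O(\Delta)$. By (4),
$$W_h=1/f_0+W_{h-\mathbf 1}\ge1/f_0-O(Q^{p+2}\Delta)>0.$$
We may thus take the rows of $U$ to be $(W_h(u_l)/R)^{1/p}e(u_l)$. Then $\|Uy\|_p^p=S_h(y)$, so $\|Uy_j\|_p=\lambda_j$. For a unit vector $y$, (5) and the range of $H_h$ give
$$(1-\Delta)^p-4\Delta^2\le\|Uy\|_p^p\le1+4\Delta^2.$$
Taking $p$-th roots proves (2). ∎

For $p=\infty$ a direct construction suffices. We state it in any dimension, for use in Section 5.

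**Lemma 7.** *Let $\Delta\in(0,1)$ and $\xi\in(0,1/2]$. Let $y_1,\dots,y_m\in\mathbb R^\rho$ have norms in $[1-\xi,1+\xi]$, and suppose that $|\langle y_j,y_l\rangle|\le(1-\Delta)\|y_j\|^2$ for all $j\ne l$. For any $\lambda_j\in\{1-\Delta,1\}$, there is a matrix $U$ with at most $m+(3/\xi)^\rho$ rows such that $\|Uy_j\|_\infty=\lambda_j$ for all $j$, and*
$$(1-\Delta-2\xi)\|y\|\le\|Uy\|_\infty\le(1+2\xi)\|y\|\quad\text{for all }y.$$

*Proof.* Take the rows $\lambda_jy_j/\|y_j\|^2$. Add the rows $\frac{1-\Delta}{1+\xi}u$, for $u$ in a $\xi$-net of the unit sphere of size at most $(3/\xi)^\rho$. On $y_j$, the $j$-th row has value $\lambda_j$, and every other row has absolute value at most $1-\Delta$. Every row has norm at most $1/(1-\xi)\le1+2\xi$, which gives the upper bound. For each $y$, some net point has $\langle u,y\rangle\ge(1-\xi)\|y\|$, which gives the lower bound. ∎

### 4.4 The Hard Instance

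**Theorem 3.** *Suppose that Assumption 1 holds and that $p\in[1,\infty]$ is not an even integer. Fix $\tau\in(0,1/5]$ and a rational $\gamma\in(0,1/2)$. There is $\Delta=(1+o(1))d^{-\tau}$ with the following property. For every polynomially bounded $T=T(d)$ and every learner running in time $\mathrm{poly}(d)$, inequality (1) holds on some instance with $k=2$, known $\theta$ and i.i.d. contexts. The distance of this instance lies in $\mathcal N_p$, has rank at most two, and is $(\Delta+O(\Delta^2))$-close to $\mathcal N_2$.*

*Proof.* We construct a $\Delta$-encoding and apply Lemma 5.

**Parameters.** Let $C=\lceil p\rceil+4$ for finite $p$, and $C=5$ for $p=\infty$. Put $Q=\lfloor d^{\tau/C}\rfloor$ and $\Delta=Q^{-C}$, so that $\Delta^{-5}\le d$. Let $n$ be the largest integer for which $G=(n+1)q(n)$ satisfies $2\pi G^2\le\sqrt Q$. Since $q$ is polynomially bounded, $n=d^{\Omega(1)}$. Assumption 1 therefore gives the hardness that Lemma 5 requires. For every ciphertext $w$ and secret $s$, both $\|w\|$ and $\|\tilde s\|$ are at most $G$.

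**Contexts.** Let $L=6C$ and $v=w/(2G)$, and define
$$z(w)=(1,v,v^{\otimes2},\dots,v^{\otimes L}).$$
This vector has at most $(n+1)^{L+1}\le Q^{(L+1)/4}<d$ coordinates, and we pad it with zeros to length $d-1$. Since $\|v\|\le1/2$, we have $\|z(w)\|^2\le4/3$.

**The secret projection.** Put $\sigma=2\pi G\tilde s/Q$. Then $\|\sigma\|\le1$ and $\langle\sigma,v\rangle=\pi j/Q$, where $j=\langle\tilde s,w\rangle$ is an integer with $|j|\le G^2<Q/2$.

Identify $\mathbb R^2$ with $\mathbb C$. Let $B_s:\mathbb R^d\to\mathbb R^2$ be the linear map that ignores the first coordinate and the padding, and sends the tensor blocks $(z^{(0)},\dots,z^{(L)})$ to
$$\sum_{l=0}^L\frac{i^l}{l!}\langle\sigma^{\otimes l},z^{(l)}\rangle .$$
Its columns have norm at most $1$, and
$$B_s(1,z(w))=y_j:=\sum_{l=0}^L\frac{(i\pi j/Q)^l}{l!}.$$
For every $|j|\le G^2$ we have $|\pi j/Q|\le Q^{-1/2}$. Taylor's theorem then gives
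$$\|y_j-e(\pi j/Q)\|\le Q^{-(L+1)/2}\le\Delta^3.$$
For the remaining $j\in I_Q$, put $y_j=e(\pi j/Q)$.

**The norm.** Set $\lambda_j=1-\Delta+\Delta\cdot\mathrm{bit}(j)$. For finite $p$, take $U$ from Lemma 6. For $p=\infty$, take $U$ from Lemma 7 with $\xi=\Delta^2$. Its hypothesis holds for large $Q$, because distinct $j,l\in I_Q$ satisfy
$$|\langle y_j,y_l\rangle|\le\cos(\pi/Q)+3\Delta^3\le(1-\Delta)(1-\Delta^3)^2.$$
In both cases $U$ satisfies (2) and has at most $Q+9\Delta^{-4}\le d$ rows.

Let $A_s$ be $UB_s$ padded with zero rows, and let $N_s(z)=\|A_sz\|_p$. The rank of $A_s$ is at most two. By (2), its columns have $\ell_p$ norm at most $2$, so $N_s\in\mathcal N_p$. Moreover,
$$N_s((1,z(w)))=\|Uy_j\|_p=\lambda_j,$$
as Definition 3 requires. Finally, (2) shows that $N_0(z)=(1-\Delta-O(\Delta^2))\|B_sz\|_2$ witnesses the claimed closeness to $\mathcal N_2$. ∎

**Corollary 1** (Dichotomy). *Under Assumption 1, the following are equivalent.*

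1. *The exponent $p$ is an even integer.*
2. *For some constant $c>0$, an efficient learner for $\mathcal N_p$ keeps both $\mathbb E\,\mathbf{Regret}$ and $\mathbb E\,\mathbf{Unfair}_\epsilon$ below $\mathrm{poly}(d,k,1/\epsilon)\,T^{1-c}$.*

*Proof.* Theorem 1 handles even $p$. Otherwise, apply Theorem 3 with $\gamma=1/4$, giving the learner $\epsilon=\Delta/4$. For large $d$, inequality (1) forces
$$\mathbb E\,\mathbf{Regret}\ge\Delta T/10\qquad\text{or}\qquad\mathbb E\,\mathbf{Unfair}_\epsilon\ge T/20.$$
Either contradicts the second statement when $T$ is a sufficiently large power of $d$. ∎

**Corollary 2** (The cost of approximation). *Consider the instances of Theorem 3 with $T\ge d^5$. A learner that runs in time $\mathrm{poly}(d)$ and has $\mathbb E\,\mathbf{Unfair}_{\gamma\Delta}=o(T)$ on all of them has, on one of them,*
$$\mathbb E\,\mathbf{Regret}\ge(1-2\gamma-o(1))\,\Delta\,\mathbb E\,\mathbf{OPT}.$$
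*The learner of Theorem 2 has $o(T)$ expected unfair rounds and expected regret at most $(1+o(1))\Delta\,\mathbb E\,\mathbf{OPT}$ on all of them.*

*Proof.* The lower bound follows from (1) and $\mathbf{OPT}\le T/2$. For the upper bound, use Theorem 2 with parameter $\Delta+O(\Delta^2)$. Its additive term is $o(\Delta T)$, and $\mathbf{OPT}\ge(1-\Delta)T/2$. ∎

Since $\gamma$ can be arbitrarily small, the coefficient of $\mathbf{OPT}$ in Theorem 2 is asymptotically optimal. The obstacle is purely computational. On the same instances, the unrestricted learner of Theorem 1 has $O(d\log(dT))$ rounds that are $\gamma\Delta$-unfair, and regret $\tilde O(d\sqrt T)$.

## 5 Large Violations for $p=\infty$

The violations in Theorem 3 shrink slowly with $d$. For $p=\infty$ we can give them constant size. We do so by replacing the points on the circle with nearly orthogonal vectors built from a Reed–Solomon code.

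We use the Johnson–Lindenstrauss lemma for sign matrices [Ach03]. For any $m\ge2$ unit vectors and any $\xi\in(0,1/2]$, there is a matrix with $\rho=O(\xi^{-2}\log m)$ rows and entries $\pm\rho^{-1/2}$ that preserves their squared norms and inner products to within $\xi$.

**Theorem 4.** *Suppose that Assumption 2 holds, and fix rationals $\Delta\in(0,1)$ and $\gamma\in(0,1/2)$. For every polynomially bounded $T=T(d)$ and every learner running in time $\mathrm{poly}(d)$, inequality (1) holds on some instance with $k=2$, known $\theta$ and i.i.d. contexts. The distance of this instance lies in $\mathcal N_\infty$ and is $(\Delta+o(1))$-close to $\mathcal N_2$.*

*Proof.* Let $n=\lfloor(\log d)^{1.99}\rfloor$. Then $n^{0.51}=\omega(\log d)$, so Assumption 2 gives the hardness that Lemma 5 requires. Also, every quantity of size $2^{\sqrt n\,\mathrm{polylog}\,n}$ is $d^{o(1)}$. We again construct a $\Delta$-encoding.

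**The code.** Let $K=\lceil\sqrt{n+1}\rceil$. Pad $w$ and $\tilde s$ with zeros, and split each into $K$ blocks $w_l,\tilde s_l\in\mathbb F_q^K$. Define
$$W(X)=\sum_{l=0}^{K-1}w_lX^l,\qquad S(X)=\sum_{l=0}^{K-1}\tilde s_lX^{K-1-l},\qquad P_w(X)=\langle S(X),W(X)\rangle .$$
The polynomial $P_w$ has degree at most $2K-2$, and its coefficient of $X^{K-1}$ is $\langle\tilde s,w\rangle\bmod q$.

For each $P\in\mathbb F_q[X]$ of degree at most $2K-2$, let $v_P\in\mathbb R^{\mathbb F_q\times\mathbb F_q}$ be $q^{-1/2}$ times the indicator of the graph of $P$. These $q^{2K-1}$ unit vectors have pairwise inner products between $0$ and $(2K-2)/q=o(1)$.

Let $J$ be a Johnson–Lindenstrauss matrix for them with $\xi=1/\log n$. It has $\rho=O(\sqrt n\log^3n)$ rows, and its columns are unit vectors. For large $n$, the vectors $y_P=Jv_P$ satisfy the hypotheses of Lemma 7. Let $\lambda_P=1-\Delta+\Delta\cdot\mathrm{bit}(j)$, where $j$ is the coefficient of $X^{K-1}$ in $P$. Lemma 7 provides a matrix $U$ with $\|Uy_P\|_\infty=\lambda_P$. It has at most $q^{2K-1}+(3/\xi)^\rho=d^{o(1)}$ rows.

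**Contexts.** Give $z(w)$ one coordinate for each $(\alpha,u)\in\mathbb F_q\times\mathbb F_q^K$, namely
$$z(w)_{\alpha,u}=\mathbb 1[W(\alpha)=u]\big/\lceil\sqrt q\rceil .$$
There are $q^{K+1}=d^{o(1)}$ coordinates, and $\|z(w)\|\le1$. Pad with zeros to length $d-1$.

**The norm.** Let $B_s:\mathbb R^d\to\mathbb R^\rho$ ignore the first coordinate and the padding. Let its column $(\alpha,u)$ be $\lceil\sqrt q\rceil/\sqrt q$ times column $(\alpha,\langle S(\alpha),u\rangle)$ of $J$. Then
$$B_s(1,z(w))=Jv_{P_w}=y_{P_w}.$$
Hence $N_s(z)=\|UB_sz\|_\infty$ takes the value required by Definition 3. The columns of $B_s$ have norm at most $1+o(1)$, so Lemma 7 bounds the entries of $UB_s$ by $2$. After padding with zero rows, $N_s\in\mathcal N_\infty$. By the same lemma, $N_0(z)=(1-\Delta-2\xi)\|B_sz\|_2$ witnesses $(\Delta+O(\xi))$-closeness to $\mathcal N_2$. Lemma 5 completes the proof. ∎

As in Corollary 2, an efficient learner with $o(T)$ violations larger than $\gamma\Delta$ loses at least a $(1-2\gamma-o(1))\Delta$ fraction of the best fair reward on one of these instances. So Theorem 2 is tight for every constant $\Delta$. Taking $\Delta$ near $1$ and $\gamma$ near $0$ shows that no efficient and rarely unfair learner for $\mathcal N_\infty$ guarantees a constant fraction of that reward.

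## 6 Conclusion and Future Directions

Among the $\ell_p$ metrics, and assuming LWE, efficient fair learning is possible exactly when the linearization used in [GJKR18] is available. For every other $p$, there are metrics of rank two on which an efficient learner can do essentially no better than to treat the metric as approximately Mahalanobis.

Several questions remain open. For finite non-even $p$, our violations have size about $d^{-\tau}$. Can an efficient learner for $\mathcal N_1$ earn 99% of the best fair reward while rarely being unfair? For even $p$, is the factor $d^p$ necessary in polynomial time, given that $d^2$ suffices without a time limit? Finally, our contexts are i.i.d. but highly structured. Which natural conditions on the population would make every $\ell_p$ metric tractable?
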